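# The Hyperprior Shape Controls False Alarms in Block-Sparse Bayesian Learning for Every Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast variational block-sparse Bayesian learning (F-BSBL) uses the hyperprior $p(\gamma)=\gamma^{c-1}$ to prune weak blocks, with $c$ tuned by simulation. We ask what a given value of $c$ guarantees. For known noise precision, we prove that a block containing only noise is activated with probability at most $e^{-2c}$. This holds for every $c>0$, dictionary, block size and intra-block correlation. For all $c$ above an absolute constant, the worst-case probability is exactly the Gaussian tail $Q(2\sqrt c)$.

We then consider all fixed points of the complete algorithm, stable or not. Given noise and any dictionary with $K$ blocks, a fixed point with at least $k$ active blocks exists with probability at most $(C_0Kc^2e^{-2c})^k$, where $c\ge1$ and $C_0$ is absolute. Consequently, $c=\frac12\ln K$ is the sharp worst-case threshold above which the empty model is the only fixed point.

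## I. Introduction

Sparse Bayesian learning (SBL) assigns a precision hyperparameter to each weight of a linear model and prunes the weights whose estimated precision diverges [2]. Its fast implementations decide in one step whether this divergence occurs [3], [4]. In block-SBL (BSBL), a block of $d$ weights shares one hyperparameter [5], [6].

Möderl et al. [1] derive a variational algorithm, VA-BSBL, and its fast version, F-BSBL. They recommend the hyperprior $\gamma^{c-1}$ with $c>0$ for suppressing spurious blocks. With an identity dictionary, they observe that the resulting cutoff partly adapts to the block size. In their array processing example, they select $c$ by preliminary simulations. This leaves open whether $c$ alone bounds the false alarm probability.

For $d=1$, the pruning test compares a chi-square variable with a threshold [4]. This threshold is related to spurious detections in line spectral estimation in [7]. Other analyses of pruning treat orthogonal designs or asymptotic regimes [8], [9], or scalar weights with large i.i.d. Gaussian dictionaries [10]. The criteria in [11] are deterministic. In statistics, the null law of the likelihood ratio for one variance component has a spectral representation that is simulated for each design [12]. To our knowledge, no bound uniform over dictionaries and block sizes is available for BSBL.

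The block case is harder because the decision depends on $d$ eigenvalues. These may spread over arbitrarily many scales, and noise can create a fixed point at each scale.

### Contribution

- We bound the false alarm probability of a block by $e^{-2c}$, without assumptions on the dictionary (Theorem 1).
- We show that the exact worst case is $Q(2\sqrt c)$ for all sufficiently large $c$, where $Q$ is the standard Gaussian tail function (Theorem 2).
- We bound the probability of spurious fixed points involving any number of blocks (Theorem 3). This gives a sharp threshold that does not depend on the initialization or the update schedule.

## II. Overview of the BSBL Framework

### A. System Model and Fixed Points

The observation is $\boldsymbol y=\sum_{i=1}^K\boldsymbol\Phi_i\boldsymbol x_i+\boldsymbol v$, with nonzero $N\times d$ matrices $\boldsymbol\Phi_i$. The noise $\boldsymbol v$ is white and Gaussian. Its precision $\lambda$ is known and held fixed throughout. We set $\rho=\frac12$ for real models and $\rho=1$ for circularly symmetric complex models. Equal block sizes only simplify the notation.

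BSBL gives $\boldsymbol x_i$ a centered Gaussian prior with precision $\gamma_i\boldsymbol D$, where $\boldsymbol D\succ0$ is known. With the hyperprior $\gamma^{c-1}$, $c>0$, the update in [1, Table I, Row iv] replaces $\gamma_i$ by
$$f_i(\gamma_i)=\frac{c+\rho d}{\rho\langle\boldsymbol x_i^{\rm H}\boldsymbol D\boldsymbol x_i\rangle},$$
where the brackets denote the posterior expectation given $\boldsymbol\gamma$. Define
$$\boldsymbol B_i=\gamma_i^{-1}\boldsymbol\Phi_i\boldsymbol D^{-1}\boldsymbol\Phi_i^{\rm H},\qquad \boldsymbol C=\lambda^{-1}\boldsymbol I+\sum_i\boldsymbol B_i,$$
$$S_i=\rho\big(\boldsymbol y^{\rm H}\boldsymbol C^{-1}\boldsymbol B_i\boldsymbol C^{-1}\boldsymbol y-\operatorname{tr}(\boldsymbol C^{-1}\boldsymbol B_i)\big).\tag{1}$$
The formulas for the Gaussian posterior give $\rho\gamma_i\langle\boldsymbol x_i^{\rm H}\boldsymbol D\boldsymbol x_i\rangle=S_i+\rho d$. Hence
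$$f_i(\gamma_i)=\gamma_i\,\frac{c+\rho d}{S_i+\rho d}.\tag{2}$$

Block $i$ is *active* if $\gamma_i<\infty$. A vector $\boldsymbol\gamma\in(0,\infty]^K$ is a *fixed point* if $S_i=c$ for every active block. The empty model is always a fixed point. By continuity, so is every limit of VA-BSBL or F-BSBL in $(0,\infty]^K$.

F-BSBL starts from the empty model and visits the blocks in turn. With the other hyperparameters frozen, it computes the set $\mathcal G_i$ of finite positive fixed points of $f_i$. It can activate block $i$ only if $\mathcal G_i\neq\emptyset$, and in its first three sweeps it does so whenever $\mathcal G_i\neq\emptyset$.

### B. A Block Containing Only Noise

Freeze the other hyperparameters at nonrandom values, and let $\boldsymbol C_{\sim i}=\boldsymbol C-\boldsymbol B_i$. The null hypothesis is that $\boldsymbol y$ is centered Gaussian with covariance $\boldsymbol C_{\sim i}$. The *false alarm probability* is $P_{\rm fa}=\mathbb P(\mathcal G_i\ne\emptyset)$ under this hypothesis.

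Let $\mu_1,\dots,\mu_r$ be the nonzero eigenvalues of $\boldsymbol C_{\sim i}^{-1/2}\boldsymbol\Phi_i\boldsymbol D^{-1}\boldsymbol\Phi_i^{\rm H}\boldsymbol C_{\sim i}^{-1/2}$, and put $u=-\ln\gamma_i$. Diagonalizing (1) and dropping the index $i$ gives
$$S(u)=\sum_{l=1}^r(w_lX_l-\rho t_l),\qquad t_l=\frac{\mu_le^u}{1+\mu_le^u},\qquad w_l=t_l(1-t_l).\tag{3}$$
The $X_l$ are independent Gamma variables with shape $\rho$ and rate 1. We also use
$$m=\rho\sum_l t_l^2,\quad \kappa=\rho\sum_l t_l^3,\quad U=\sum_l w_l^2X_l,\quad V=\sum_l t_lw_lX_l .$$
Since $t_l'=w_l$ and $w_l'=w_l(1-2t_l)$,
$$S'=\sum_l w_l(X_l-\rho)-2V=S+m-2V.\tag{4}$$

The function $f_i$ is increasing [1, Lemma 2]. By (2), its derivative at a fixed point is $1+S'/(c+\rho d)$. The locally stable fixed points, meaning those with $|f_i'|<1$, are therefore the solutions of $S=c$ with $S'<0$. We denote their number by $\nu$.

We write $\mathbb E_c[Z]=\mathbb E[Z\,\delta(S-c)]$ for the density of the measure $\mathbb E[Z;S\in ds]$ at $s=c$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. Recall that $Q(2\sqrt c)\sim e^{-2c}/\sqrt{8\pi c}$ as $c\to\infty$.

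## III. False Alarms of a Single Block

### A. A Bound for Every $c$

We count fixed points with Rice's formula, whose use for bounding the level of a test is classical [13].

**Lemma 1.** *Almost surely, $S=c$ has finitely many solutions, and $S'\ne0$ at each of them. In particular, $P_{\rm fa}\le\mathbb E\nu$. The expected numbers of downcrossings and upcrossings of $c$ in an interval $I$ are $\int_I\mathbb E_c[(S')^-]\,du$ and $\int_I\mathbb E_c[(S')^+]\,du$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every $c>0$, dictionary, block size and $\boldsymbol D$,*
$$P_{\rm fa}\le\mathbb E\nu\le e^{-2c}.$$

*Proof.* Define
$$\Xi(u)=\mathbb E\min\{1,e^{2(S(u)-c)}\},\qquad \psi=e^{2(S-c)}\mathbb 1\{S<c\}.$$
Then $\Xi\ge0$ and $\Xi(-\infty)=e^{-2c}$. By Lemma 1, it suffices to prove $\mathbb E_c[(S')^-]\le-\Xi'$ for every $u$.

The Gamma density $p$ satisfies $(xp(x))'=(\rho-x)p(x)$. Integration by parts in $X_l$ therefore gives
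$$\mathbb E[(X_l-\rho)\psi]=2\,\mathbb E[w_lX_l\psi]-\mathbb E_c[w_lX_l].$$
We insert this and (4) into $\Xi'=2\,\mathbb E[\psi S']$. With $a_l=w_lX_l$ we have $V-U=\sum_l t_l^2a_l$, and so
$$-\Xi'=2\,\mathbb E_c[U]+4\sum_l t_l^2\,\mathbb E[a_l\psi].\tag{5}$$

On $\{S=c\}$, (4) gives $-S'=2U+\sum_l t_l^2(2a_l-\rho)-c$. Since $2a-\rho\le a^2/\rho$,
$$\mathbb E_c[(S')^-]\le2\,\mathbb E_c[U]+\frac1\rho\sum_l t_l^2\,\mathbb E_c[a_l^2].\tag{6}$$

To compare the two sums, condition on all variables except $X_l$. Let $b$ be the value of $a_l$ for which $S=c$. Only $b>0$ contributes. The density of $a_l$ is $p_l(a)\propto a^{\rho-1}e^{-a/w_l}$, and $1/w_l\ge4$. Thus $e^{(2-1/w_l)a}$ is decreasing in $a$, and
$$\int_0^b a\,p_l(a)e^{2(a-b)}da\ \ge\ p_l(b)\,b^{1-\rho}\int_0^ba^\rho da=\frac{b^2p_l(b)}{\rho+1}.$$
Averaging gives $\mathbb E_c[a_l^2]\le(\rho+1)\,\mathbb E[a_l\psi]$. As $(\rho+1)/\rho\le3$, the right-hand side of (6) is at most that of (5). ∎

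*Discussion of Theorem 1.* The function $\min\{1,e^{2(s-c)}\}$ is the probability that a Brownian motion with drift $-1$, started at $s$, ever enters $[c,\infty)$. The process $S$ has smooth paths, but integration by parts plays the role of Itô's formula.

The bound on $P_{\rm fa}$ also holds if $\boldsymbol y$ is centered Gaussian with covariance $\preceq\boldsymbol C_{\sim i}$. Indeed,
$$\{\boldsymbol y:\mathcal G_i=\emptyset\}=\bigcap_u\{\boldsymbol y:S(u)<c\}\tag{7}$$
is convex and symmetric. The probability of such a set cannot decrease when the covariance decreases [14].

### B. The Exact Worst Case

For large $c$, a false alarm is most likely near the point where $m(u)=c$. Lemmas 2 and 3 treat this point. Lemma 4 controls the crossings that it does not account for.

**Lemma 2.** *For $0\le s\le5/2$, we have $\ln\mathbb Ee^{sS}\le-s(1-s/2)\,m-s^2\kappa/6$.*

**Lemma 3.** *If $c$ exceeds an absolute constant and $m(u)=c$, then $\mathbb P(S(u)\ge c)\le e^{-\kappa/2}Q(2\sqrt c)$.*

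**Lemma 4.** *For $c\ge800$ and every $u$,*
$$\mathbb E_c\big[|V-m|^{3/2}\big]\lesssim\frac{m'\min\{\kappa,1\}}{(c+m)^{3/2}}\exp\Big(-2c-\frac{3(m-c)^2}{8(c+m)}\Big).$$

*Proofs.* See Appendices B, C and D. ∎

**Theorem 2.** *There is an absolute constant $c_0$ such that, for every $c\ge c_0$,*
$$\sup P_{\rm fa}=\sup\mathbb E\nu=Q(2\sqrt c).$$
*The suprema run over all dictionaries, block sizes and matrices $\boldsymbol D$, and they are not attained. The inequality $\sup P_{\rm fa}\ge Q(2\sqrt c)$ holds for every $c>0$.*

*Proof.* For the lower bound, take $d$ equal eigenvalues, and put $n=\rho d$ and $X=\sum_lX_l$. Then $S=t(1-t)X-nt$ has supremum $((X-n)^+)^2/(4X)$. Hence
$$\mathcal G_i\neq\emptyset\iff X\ge(\sqrt{n+c}+\sqrt c)^2.\tag{8}$$
By the central limit theorem, the probability of (8) tends to $Q(2\sqrt c)$ as $d\to\infty$.

For the upper bound, note that $m$ increases from $0$ to $\rho r$. If $\rho r>c$, define $u_0$ by $m(u_0)=c$, and put $\bar\kappa=\min\{\kappa(u_0),1\}$. Otherwise put $u_0=\infty$, $S(u_0)=-\rho r$ and $\bar\kappa=1$. By Lemma 3, in both cases
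$$\mathbb P(S(u_0)\ge c)\le(1-\bar\kappa/3)\,Q(2\sqrt c).\tag{9}$$

Crossings alternate, and $S(\infty)<c$. Almost surely, therefore,
$$\nu=\mathbb 1\{S(u_0)\ge c\}+\nu_{\rm ex},$$
where $\nu_{\rm ex}$ counts the downcrossings before $u_0$ and the upcrossings after $u_0$.

On $\{S=c\}$ we have $S'=(c-m)-2(V-m)$. At a crossing counted by $\nu_{\rm ex}$, the signs of $S'$ and $c-m$ are opposite. Hence
$$|S'|\le\big(2|V-m|-|m-c|\big)^+\le\frac{(2|V-m|)^{3/2}}{|m-c|^{1/2}}.\tag{10}$$

The ratio $\kappa/m^{3/2}$ is nonincreasing in $u$. Its logarithmic derivative is
$$3\Big(\frac{\sum_l t_l^3}{\sum_l t_l^2}-\frac{\sum_l t_l^4}{\sum_l t_l^3}\Big),$$
which is nonpositive by the Cauchy–Schwarz inequality. Since $\kappa$ itself increases, $\min\{\kappa,1\}\le\bar\kappa\,(1+m/c)^{3/2}$ for all $u$.

We combine this with Lemmas 1 and 4 and with (10), and change variables from $u$ to $m$:
$$\mathbb E\nu_{\rm ex}\lesssim\frac{\bar\kappa\,e^{-2c}}{c^{3/2}}\int_0^\infty|m-c|^{-1/2}\exp\Big(-\frac{3(m-c)^2}{8(c+m)}\Big)dm .$$
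Splitting at $m=3c$ shows that the integral is $O(c^{1/4})$. Together with (9), this gives
$$\mathbb E\nu\le\Big(1-\frac{\bar\kappa}3+O(\bar\kappa\,c^{-3/4})\Big)Q(2\sqrt c).$$
The right-hand side is below $Q(2\sqrt c)$ once $c$ exceeds an absolute constant. ∎

**Corollary 1.** *Let $\boldsymbol x=\boldsymbol 0$. F-BSBL ever leaves the empty model with probability at most $1-(1-e^{-2c})^K$. For $c\ge c_0$, the supremum of this probability over all dictionaries with $K$ blocks equals $1-(1-Q(2\sqrt c))^K$.*

*Proof.* The algorithm stays at the empty model exactly when $\boldsymbol y$ lies in all $K$ sets (7), computed with $\boldsymbol C_{\sim i}=\lambda^{-1}\boldsymbol I$. Under a centered Gaussian law, an intersection of symmetric convex sets has probability at least the product of their probabilities [16]. Theorems 1 and 2 now give the upper bounds. Mutually orthogonal blocks with orthonormal columns and $\boldsymbol D=\boldsymbol I$ give independent tests (8), and these approach the second bound as $d\to\infty$. ∎

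## IV. Fixed Points of the Complete Algorithm

Corollary 1 concerns one initialization. Several blocks might also sustain each other at a fixed point even though none can be activated alone. We now bound the probability of all such configurations.

We absorb $\lambda$ and $\boldsymbol D$ into $\boldsymbol y$ and the dictionary. Stacking real and imaginary parts, with $\boldsymbol y$ scaled by $\sqrt2$, turns a complex model into a real one with the same $S_i$. For $\boldsymbol x=\boldsymbol 0$ we may thus assume $\rho=\frac12$, $\lambda=1$, $\boldsymbol D=\boldsymbol I$ and $\boldsymbol y\sim\mathrm N(\boldsymbol 0,\boldsymbol I)$.

Fix an active set, labeled $1,\dots,k$, and let $u_i=-\ln\gamma_i$. Put
$$\boldsymbol\Psi=[e^{u_1/2}\boldsymbol\Phi_1\cdots e^{u_k/2}\boldsymbol\Phi_k],\qquad\boldsymbol T=\boldsymbol I-\boldsymbol C^{-1},\qquad\boldsymbol\Gamma=\boldsymbol\Psi^{\rm T}\boldsymbol C^{-1}\boldsymbol\Psi .$$
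The matrices $\boldsymbol T$ and $\boldsymbol\Gamma$ have the same nonzero eigenvalues $t_l\in(0,1)$. Moreover, $\boldsymbol\Psi^{\rm T}\boldsymbol C^{-2}\boldsymbol\Psi=\boldsymbol\Gamma(\boldsymbol I-\boldsymbol\Gamma)$.

With $\boldsymbol M_i=\boldsymbol C^{-1}\boldsymbol B_i\boldsymbol C^{-1}$, equation (1) reads $S_i=Z_i-\partial F/\partial u_i$, where
$$Z_i=\tfrac12(\boldsymbol y^{\rm T}\boldsymbol M_i\boldsymbol y-\operatorname{tr}\boldsymbol M_i),\qquad F(\boldsymbol u)=\tfrac12(\ln\det\boldsymbol C+\operatorname{tr}\boldsymbol C^{-1}).$$
With $\boldsymbol W=\boldsymbol T-\boldsymbol T^2$, the sum of the $S_i$ is
$$S=\tfrac12(\boldsymbol y^{\rm T}\boldsymbol W\boldsymbol y-\operatorname{tr}\boldsymbol W)-m,\qquad m=\tfrac12\operatorname{tr}\boldsymbol T^2.\tag{11}$$
For fixed $\boldsymbol u$ this has the form (3), so Lemma 2 applies. Let $\boldsymbol H$ denote the Hessian of $F$.

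**Lemma 5.** *The partial derivatives of $F$ are nonnegative and sum to $m$. For $\boldsymbol a\in\mathbb R^k$ and $\boldsymbol A=\operatorname{diag}(\boldsymbol a)\otimes\boldsymbol I_d$,*
$$\max\big\{\|\boldsymbol A\boldsymbol\Gamma-\boldsymbol\Gamma\boldsymbol A\|_{\rm F}^2,\ \|\boldsymbol A\boldsymbol\Gamma(\boldsymbol I-\boldsymbol\Gamma)\|_{\rm F}^2\big\}\le4\,\boldsymbol a^{\rm T}\boldsymbol H\boldsymbol a.\tag{12}$$
*Furthermore, $\int_{\mathbb R^k}e^{-\epsilon m}\det\boldsymbol H\,d\boldsymbol u\le\epsilon^{-k}$ for every $\epsilon>0$.*

*Proof.* See Appendix E. ∎

**Lemma 6.** *Let $c\ge1$, $s=(2-\frac1c)(1-\frac1{2c})$ and $g=e^{sS}\prod_{i=1}^kZ_i^2$. Then $g$ extends holomorphically to $\{\boldsymbol u+j\boldsymbol h:\|\boldsymbol h\|_\infty<1\}$. There are absolute constants $\eta_0\in(0,\frac12]$ and $C_1$ such that, for $\|\boldsymbol h\|_\infty\le\eta=\eta_0/c$,*
$$\mathbb E|g(\boldsymbol u+j\boldsymbol h)|\le(C_1c^2k)^k\,e^{-m(\boldsymbol u)/(8c)}\det\boldsymbol H(\boldsymbol u).$$

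*Proof.* See Appendix F. ∎

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For $\boldsymbol x=\boldsymbol 0$, $c\ge1$, $k\ge1$ and every dictionary with $K$ blocks,*
$$\mathbb P(\text{some fixed point has at least }k\text{ active blocks})\le(C_0Kc^2e^{-2c})^k .$$

*Proof.* Suppose $\boldsymbol u^*$ is a fixed point with the chosen active set. There $S=ck$, and $Z_i\ge c$ by Lemma 5. Since $sc\ge2c-2$, we have $g(\boldsymbol u^*)\ge(c^2e^{2c-2})^k$.

The value of a holomorphic function at the center of a polydisc equals its average over the polydisc. Taking radius $\eta$, we obtain
$$\int_{\mathbb R^k}\int_{[-\eta,\eta]^k}|g(\boldsymbol u+j\boldsymbol h)|\,d\boldsymbol h\,d\boldsymbol u\ \ge\ (\pi\eta^2c^2e^{2c-2})^k .$$
By Lemmas 5 and 6, the left-hand side has expectation at most $(16C_1\eta c^3k)^k$. By Markov's inequality, such a fixed point exists with probability at most $(C_2kc^2e^{-2c})^k$, with $C_2$ absolute.

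There are at most $(eK/k)^k$ active sets of size $k$. A fixed point with exactly $k$ active blocks therefore exists with probability at most $q^k$, where $q=eC_2Kc^2e^{-2c}$. If $q\le\frac12$, summing over all sizes from $k$ upward gives at most $(2q)^k$. If $q>\frac12$, this bound is trivial. ∎

**Corollary 2.** *Let $P^*(K,c)$ be the supremum, over all dictionaries with $K$ blocks, of the probability that noise produces a nonempty fixed point.*

1. *As $K\to\infty$, $P^*\to0$ if $2c\ge\ln K+3\ln\ln K$, and $P^*\to1$ if $2c\le\ln K-\ln\ln K$.*
2. *If $c\to\infty$ and $Kc^5e^{-2c}\to0$, then $P^*\sim K\,Q(2\sqrt c)$.*

*Proof.* Orthogonal blocks give $P^*\ge1-(1-Q(2\sqrt c))^K$ for every $c>0$. This and Theorem 3 with $k=1$ prove the first statement.

For the second, apply Theorem 2 to single blocks and Theorem 3 with $k=2$:
$$P^*\le KQ(2\sqrt c)+(C_0Kc^2e^{-2c})^2.$$
The ratio of the second term to the first is $O(Kc^{9/2}e^{-2c})\to0$. The lower bound above is also $(1+o(1))KQ(2\sqrt c)$. ∎

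Theorem 3 also limits the model size when a signal is present.

**Corollary 3.** *Let $\boldsymbol x$ be arbitrary, and put $\mathcal E=\rho\lambda\|\sum_i\boldsymbol\Phi_i\boldsymbol x_i\|^2$ and $\beta=2c-\ln(C_0Kc^2)$. If $c\ge1$ and $k\beta>\mathcal E>0$, a fixed point with at least $k$ active blocks exists with probability at most $\exp(-(\sqrt{k\beta}-\sqrt{\mathcal E})^2)$.*

*Proof.* Under noise alone, the likelihood ratio has $q$th moment $e^{q(q-1)\mathcal E}$. Hölder's inequality and Theorem 3 bound the probability by $\exp((q-1)\mathcal E-(1-1/q)k\beta)$. Choose $q=\sqrt{k\beta/\mathcal E}$. ∎

## V. How to Select the Parameter $c$?

By Corollary 1, the choice
$$c=\tfrac12\ln(K/\alpha)$$
makes F-BSBL return the empty model on noise with probability at least $1-\alpha$. It requires no knowledge of $N$, $d$, $\boldsymbol D$ or the dictionary entries. By Corollary 2, the factor $\frac12$ cannot be reduced. For a particular dictionary the rule may be conservative. For example, a real orthonormal block with $d=10$ and $c=1$ has $P_{\rm fa}\approx0.008$, whereas $Q(2)\approx0.023$ and $e^{-2}\approx0.135$.

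The heuristic alternative in [1] sets $c=0$ and retains only fixed points with $f_i'<\chi$. For equal eigenvalues and $c=0$, the fixed point has $f_i'=1-(1-n/X)^2$. Up to a null event, this rule agrees with (8) when
$$\chi=1-\frac{4c}{(\sqrt{n+c}+\sqrt c)^2}.$$
For $n=5$ and $c=1$ this gives $\chi\approx0.66$, close to the value $0.67$ used in [1].

A signal in the block raises $\mathbb EX$ by $\mathcal E$. With fixed $\chi$, the energy needed for $\mathbb EX$ to reach the threshold is proportional to $d$. With fixed $c$ it is $2c+2\sqrt{c(\rho d+c)}$, which grows only like $\sqrt d$.

## VI. Conclusion

The shape parameter $c$ bounds the false alarm probability of F-BSBL for every dictionary. It also determines, in the worst case, when noise ceases to produce nonempty fixed points.

Three questions remain open.

- Our proof gives a large value of $c_0$, which we have not evaluated. For $c<c_0$, we have only located the worst case between $Q(2\sqrt c)$ and $e^{-2c}$. We conjecture that the lower value is always the correct one.
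- Our results do not cover joint estimation of $\lambda$.
- Corollary 3 bounds the model size in the presence of a signal, but it does not establish support recovery.

## Appendix

### A. Proof of Lemma 1

Write $X_l=R\pi_l$, where $R=\sum_lX_l$ has a Gamma density $p_R$ and is independent of $(\pi_l)$. Condition on $(\pi_l)$. Then $S-c=b(u)(R-h(u))$, where
$$b=\sum_lw_l\pi_l>0,\qquad h=\Big(c+\rho\sum_lt_l\Big)\Big/b.$$
The function $h$ is a nonconstant rational function of $e^u$. It takes each value finitely often and has finitely many critical values. This proves the first claim. Since $S(\pm\infty)<c$, a solution of $S=c$ almost surely implies a downcrossing.

At a solution, $S'=-bh'$. Changing variables on the intervals where $h$ is monotone, the conditional expected number of downcrossings in $I$ is
$$\int_I(h')^+p_R(h)\,du=\int_I(S')^-\big|_{R=h}\,\frac{p_R(h)}{b}\,du .$$
Averaging over $(\pi_l)$ gives the stated formula. Upcrossings are treated in the same way.

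### B. Proof of Lemma 2

With $L(\zeta)=-\ln(1-\zeta)-\zeta$, we have
$$\varphi(z):=\mathbb Ee^{z(S-c)}=\exp\Big(-z(c+m)+\rho\sum_lL(zw_l)\Big).\tag{13}$$
For $t\in[0,1]$, $w=t(1-t)$ and $0\le s\le5/2$,
$$(1-t/2)(1-sw)-(1-t)(1-2t)\ge t^2(7-5t)/4\ge0.$$
Consequently,
$$\frac{d}{dt}L(sw)=s^2t\,\frac{(1-t)(1-2t)}{1-sw}\le s^2t(1-t/2).$$
Integration gives $L(sw)\le s^2(t^2/2-t^3/6)$. Inserting this into (13) proves the lemma.

### C. Proof of Lemma 3

We use exponential tilting, as in [15]. Lemma 2 gives $\varphi(2)\le e^{-2c-2\kappa/3}$. If $\kappa\ge c^{1/4}$, the bound $\mathbb P(S\ge c)\le\varphi(2)$ already proves the claim for large $c$.

Assume $\kappa<c^{1/4}$, and write
$$\mathbb P(S\ge c)=\varphi(2)\,\tilde{\mathbb E}[\zeta(S)],\qquad\zeta(s)=e^{-2(s-c)}\mathbb 1\{s\ge c\}.$$
Under the tilted law, the $X_l$ are independent Gamma variables with rates $1-2w_l\ge\frac12$. The mean and variance of $S$ become
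$$\tilde\mu=m-2\rho\sum_l\frac{t_l^4}{1-2w_l}=c+O(\kappa),\qquad\tilde\sigma^2=\rho\sum_l\frac{w_l^2}{(1-2w_l)^2}=c+O(\kappa).$$
The third absolute central moments of the summands add up to $O(\kappa)$. By the Berry–Esseen theorem, the distribution function of $S$ is uniformly within $O(\kappa c^{-3/2})$ of that of $\mathrm N(\tilde\mu,\tilde\sigma^2)$. The density of this Gaussian is uniformly within $O(\kappa/c)$ of that of $\mathrm N(c,c)$.

The function $\zeta$ has total variation 2 and integral $\frac12$. Its expectation under $\mathrm N(c,c)$ is $e^{2c}Q(2\sqrt c)$. Hence $\tilde{\mathbb E}[\zeta(S)]=e^{2c}Q(2\sqrt c)+O(\kappa/c)$, and
$$\mathbb P(S\ge c)\le e^{-2\kappa/3}\big(1+O(\kappa/\sqrt c)\big)Q(2\sqrt c).$$
For large $c$, the middle factor is at most $e^{\kappa/6}$.

### D. Proof of Lemma 4

Put $\xi=V-m$, $\Delta=c+m$ and $\omega=\rho\sum_lw_l^2$. Note that $m'\ge2\omega$. The first two moments of the tilted Gamma variables give
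$$\mathbb E[\xi^2e^{z(S-c)}]=\varphi(z)\Big[\Big(\rho\sum_l\frac{t_l^2(zw_l-t_l)}{1-zw_l}\Big)^2+\rho\sum_l\frac{t_l^2w_l^2}{(1-zw_l)^2}\Big].\tag{14}$$

We recover $\mathbb E_c[1]$ and $\mathbb E_c[\xi^2]$ from (13) and (14) by Laplace inversion along a contour $\mathcal C$. It is either a vertical line $\operatorname{Re}z=s$ or the pair of rays $z=s+\tau e^{\pm j\pi/4}$, $\tau\ge0$, where $0<s<1/\max_l w_l$. Jordan's lemma permits the rays. Indeed, each transform is $e^{-z(c+\rho\sum_l t_l)}$ times a function that is analytic, and vanishes at infinity, between the two contours.

Both contours used below satisfy $|1-zw_l|\ge1/6$. Since $\rho\sum_lt_l^4\lesssim\kappa^{4/3}$, the bracket in (14) is $O((1+|z|^2)(\kappa^2+\kappa^{4/3}))$. Hölder's inequality then yields
$$\mathbb E_c[|\xi|^{3/2}]\le\mathbb E_c[1]^{1/4}\,\mathbb E_c[\xi^2]^{3/4}\lesssim(\kappa+\kappa^{3/2})\,\mathcal J,$$
where $\mathcal J=\int_{\mathcal C}(1+|z|^2)|\varphi(z)|\,|dz|$. As $(\kappa+\kappa^{3/2})e^{-\kappa/3}\lesssim\min\{\kappa,1\}$, it remains to prove
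$$\mathcal J\lesssim m'\Delta^{-3/2}\exp\Big(-2c-\frac\kappa3-\frac{3(m-c)^2}{8\Delta}\Big).\tag{15}$$

*Case I, $\omega\ge\Delta/200$.* Use the vertical line through $s=2+(c-m)/(2\Delta)\in[\frac32,\frac52]$. Lemma 2 gives
$$\ln\varphi(s)\le-2c+(s-2)(m-c)+\tfrac12(s-2)^2m-\frac\kappa3\le-2c-\frac{3(m-c)^2}{8\Delta}-\frac\kappa3 .$$
By concavity of the logarithm,
$$\frac{|\varphi(s+j\tau)|}{\varphi(s)}\le\prod_l(1+\tau^2w_l^2)^{-\rho/2}\le(1+\tau^2)^{-\omega/2}.$$
Since $\omega\ge4$, we get $\mathcal J\lesssim\varphi(s)/\sqrt\omega$. Now (15) follows from $\Delta\lesssim\omega\le m'$.

*Case II, $\omega<\Delta/200$.* Use the rays from $s=\max\{3,1/(2\sqrt\omega)\}$. Since $w_l\le\min\{\frac14,\sqrt{2\omega}\}$, we have $sw_l\le\frac34$. Therefore $|1-zw_l|^2\ge(1-sw_l)^2/2\ge1/32$. We also have $s\omega\le3\Delta/200$ and $4s^2\omega\ge1$.

Along either ray,
$$\frac d{d\tau}\ln|\varphi(z)|=\frac1{\sqrt2}\Big(-\Delta+\rho\sum_lw_l^2\,\frac{s-w_l|z|^2}{|1-zw_l|^2}\Big)\le\frac{-\Delta+32s\omega}{\sqrt2}\le-\frac\Delta3 .$$
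The inequality $L(\zeta)\le2\zeta^2$ on $[0,\frac34]$ gives $\ln\varphi(s)\le-s\Delta+2s^2\omega\le-0.97s\Delta$. Thus
$$\mathcal J\lesssim s^2e^{-0.97s\Delta}\lesssim m's^4e^{-0.97s\Delta}\lesssim m'e^{-2.9\Delta}.$$
This implies (15). Indeed, $\kappa\le m$, so the exponent in (15) is at least $-2.375\Delta$.

### E. Proof of Lemma 5

Let a dot denote differentiation in the direction $\boldsymbol a$. Then
$$\dot F=\tfrac12\operatorname{tr}(\boldsymbol A\boldsymbol\Gamma)-\tfrac12\operatorname{tr}(\boldsymbol A\boldsymbol\Gamma(\boldsymbol I-\boldsymbol\Gamma))=\tfrac12\operatorname{tr}(\boldsymbol A\boldsymbol\Gamma^2),$$
which proves the first claim. From $\boldsymbol\Gamma=\boldsymbol I-(\boldsymbol I+\boldsymbol\Psi^{\rm T}\boldsymbol\Psi)^{-1}$ we obtain
$$\dot{\boldsymbol\Gamma}=\tfrac12\big[(\boldsymbol I-\boldsymbol\Gamma)\boldsymbol A\boldsymbol\Gamma+\boldsymbol\Gamma\boldsymbol A(\boldsymbol I-\boldsymbol\Gamma)\big].$$
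In an orthonormal eigenbasis of $\boldsymbol\Gamma$, with zero eigenvalues included,
$$\boldsymbol a^{\rm T}\boldsymbol H\boldsymbol a=\tfrac14\sum_{l,l'}A_{ll'}^2\,(t_l+t_{l'})\big(t_l(1-t_{l'})+(1-t_l)t_{l'}\big).$$
Each of the last two factors is at least $|t_l-t_{l'}|$ and at least $t_{l'}(1-t_{l'})$. This proves (12).

In particular, $F$ is convex, so $\nabla F$ is injective on $\{\det\boldsymbol H>0\}$. It maps this set into $[0,\infty)^k$. The substitution $\boldsymbol z=\nabla F(\boldsymbol u)$ bounds the integral by $\int_{[0,\infty)^k}e^{-\epsilon\sum_i z_i}d\boldsymbol z=\epsilon^{-k}$.

### F. Proof of Lemma 6

A tilde denotes evaluation at $\boldsymbol u+j\boldsymbol h$. Put
$$\boldsymbol E=\operatorname{diag}(e^{jh_i}-1)\otimes\boldsymbol I_d,\qquad\boldsymbol G=\boldsymbol C^{-1/2}\boldsymbol\Psi .$$
Then $\tilde{\boldsymbol C}=\boldsymbol C^{1/2}(\boldsymbol I+\boldsymbol G\boldsymbol E\boldsymbol G^{\rm T})\boldsymbol C^{1/2}$, with $\|\boldsymbol G\|\le1$ and $\|\boldsymbol E\|\le\|\boldsymbol h\|_\infty$. Hence $\tilde{\boldsymbol C}$ is invertible, and $g$ is holomorphic, for $\|\boldsymbol h\|_\infty<1$.

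From now on, let $\|\boldsymbol h\|_\infty\le\eta\le\frac12$ and $p=4c$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

For any complex matrix $\boldsymbol Y$ and diagonal matrix $\boldsymbol\Lambda$,
$$\|\boldsymbol Y\boldsymbol\Lambda\boldsymbol Y^{\rm T}\|_{\rm F}^2=\sum_{l,l'}\bar\Lambda_{ll}\Lambda_{l'l'}\big((\boldsymbol Y^{\rm H}\boldsymbol Y)_{ll'}\big)^2\le\|\boldsymbol\Lambda\boldsymbol Y^{\rm H}\boldsymbol Y\|_{\rm F}^2,\tag{16}$$
because $2|\Lambda_{ll}\Lambda_{l'l'}|\le|\Lambda_{ll}|^2+|\Lambda_{l'l'}|^2$.

*Step 1: The product.* Let $\boldsymbol R=(\boldsymbol I+\boldsymbol E\boldsymbol\Gamma)^{-1}$, so that $\|\boldsymbol R\|\le2$. Put
$$\boldsymbol Y=\tilde{\boldsymbol C}^{-1}\boldsymbol\Psi=\boldsymbol C^{-1}\boldsymbol\Psi\boldsymbol R,\qquad\boldsymbol P=\boldsymbol Y^{\rm H}\boldsymbol Y=\boldsymbol R^{\rm H}\boldsymbol\Gamma(\boldsymbol I-\boldsymbol\Gamma)\boldsymbol R .$$
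We have $\sum_ia_i\tilde{\boldsymbol M}_i=\boldsymbol Y\boldsymbol A(\boldsymbol I+\boldsymbol E)\boldsymbol Y^{\rm T}$, and $\boldsymbol I+\boldsymbol E$ is unitary. By (16),
$$\mathbb E\Big|\sum_ia_i\tilde Z_i\Big|^2=\tfrac12\Big\|\sum_ia_i\tilde{\boldsymbol M}_i\Big\|_{\rm F}^2\le\|\boldsymbol A\boldsymbol P\|_{\rm F}^2=\sum_ia_i^2e_i,\tag{17}$$
where $e_i$ is the squared Frobenius norm of the $i$th block of rows of $\boldsymbol P$.

Since $\boldsymbol A$ commutes with $\bar{\boldsymbol E}$,
$$\boldsymbol A\boldsymbol R^{\rm H}=\boldsymbol R^{\rm H}\boldsymbol A-\boldsymbol R^{\rm H}(\boldsymbol A\boldsymbol\Gamma-\boldsymbol\Gamma\boldsymbol A)\bar{\boldsymbol E}\boldsymbol R^{\rm H}.$$
Using $\|\boldsymbol\Gamma(\boldsymbol I-\boldsymbol\Gamma)\|\le\frac14$ and (12), we obtain
$$\|\boldsymbol A\boldsymbol P\|_{\rm F}\le4\|\boldsymbol A\boldsymbol\Gamma(\boldsymbol I-\boldsymbol\Gamma)\|_{\rm F}+\|\boldsymbol A\boldsymbol\Gamma-\boldsymbol\Gamma\boldsymbol A\|_{\rm F}\le10\sqrt{\boldsymbol a^{\rm T}\boldsymbol H\boldsymbol a}.$$
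Thus $\operatorname{diag}(e_i)\preceq100\boldsymbol H$, and $\prod_ie_i\le100^k\det\boldsymbol H$.

If some $e_i=0$, then $\tilde Z_i=0$ and the lemma is trivial. Otherwise, put $\zeta_i=\tilde Z_i/\sqrt{e_i}$ and use the polarization identity
$$k!\prod_i\zeta_i=2^{-k}\sum_{\boldsymbol\varepsilon\in\{\pm1\}^k}\Big(\prod_i\varepsilon_i\Big)\Big(\sum_i\varepsilon_i\zeta_i\Big)^k.$$
By (17), each inner sum has $L^2$ norm at most $\sqrt k$. A quadratic polynomial $\zeta$ in Gaussian variables satisfies $\|\zeta\|_q\le(q-1)\|\zeta\|_2$ for $q\ge2$ [17, Theorem 5.10]. For complex coefficients, this follows from $\|\zeta\|_q^2\le\|\operatorname{Re}\zeta\|_q^2+\|\operatorname{Im}\zeta\|_q^2$. Taking $q=2pk$ gives
$$\Big\|\prod_i\zeta_i\Big\|_{2p}\le\frac{(2pk\sqrt k)^k}{k!}\le(2ep\sqrt k)^k.$$
Hence
$$\Big\|\prod_i\tilde Z_i^2\Big\|_p\le(C_1c^2k)^k\det\boldsymbol H.\tag{18}$$

*Step 2: The exponential.* We have
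$$\tilde{\boldsymbol T}-\boldsymbol T=\boldsymbol C^{-1/2}(\boldsymbol I+\boldsymbol G\boldsymbol E\boldsymbol G^{\rm T})^{-1}\boldsymbol G\boldsymbol E\boldsymbol G^{\rm T}\boldsymbol C^{-1/2}.$$
This matrix has operator norm at most $2\eta$. By (16), its Frobenius norm is at most $2\eta\|\boldsymbol\Gamma\|_{\rm F}=2\eta\sqrt{2m}$.

The real symmetric matrix $\boldsymbol\Omega=\operatorname{Re}(\tilde{\boldsymbol W}-\boldsymbol W)$ therefore satisfies $\|\boldsymbol\Omega\|\lesssim\eta$ and $\|\boldsymbol\Omega\|_{\rm F}^2\lesssim\eta^2m$. Also, $|\operatorname{tr}\tilde{\boldsymbol T}^2-\operatorname{tr}\boldsymbol T^2|\lesssim\eta m$. By (11),
$$\operatorname{Re}\tilde S\le S+\Upsilon+O(\eta m),\qquad\Upsilon=\tfrac12(\boldsymbol y^{\rm T}\boldsymbol\Omega\boldsymbol y-\operatorname{tr}\boldsymbol\Omega).$$
For small $\eta_0$, we have $ps\|\boldsymbol\Omega\|\le\frac12$. Since $L(\zeta)\le\zeta^2$ for $|\zeta|\le\frac12$,
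$$\ln\|e^{s\Upsilon}\|_p\le\tfrac12ps^2\|\boldsymbol\Omega\|_{\rm F}^2\lesssim\eta_0^2m/c.\tag{19}$$

*Step 3: Hölder's inequality.* Let $s_1=2-1/c$, so that $s=(1-2/p)s_1$. Lemma 2 gives $\mathbb Ee^{s_1S}\le e^{-m/(2c)}$, and $1-2/p\ge\frac12$. By (18) and (19),
$$\begin{aligned}\mathbb E|\tilde g|&\le e^{O(\eta m)}\,(\mathbb Ee^{s_1S})^{1-2/p}\,\|e^{s\Upsilon}\|_p\,\Big\|\prod_i\tilde Z_i^2\Big\|_p\\&\le\exp\Big(\big(O(\eta_0)-\tfrac14\big)\frac mc\Big)(C_1c^2k)^k\det\boldsymbol H .\end{aligned}$$
A sufficiently small absolute constant $\eta_0$ completes the proof.
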